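# THE GAIN FROM SMOOTHING A MULTIVARIATE EMPIRICAL DISTRIBUTION: OPTIMAL EXPONENTS IN UNIFORM DISTANCE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider estimation of a distribution on $\mathbb R^d$, $d\ge2$, uniformly over a Vapnik–Chervonenkis class of convex sets. The density is positive, with Sobolev smoothness $s>1$, exponentially bounded tails and a logarithmic gradient of at most linear growth. Up to logarithmic factors, we determine the largest fraction of the risk of the empirical distribution that can be saved throughout a sufficiently large ball of such densities. For orthants, that is for the Kolmogorov distance between distribution functions, it is $n^{-1/(4s+2)}$ in every dimension. For half-spaces, balls and every other nontrivial such class closed under translations, rotations and dilations, it is $n^{-1/(4s+2d)}$, which increases with the dimension. For known smoothness, both rates are attained by a bias corrected kernel estimator that is a bona fide distribution. For half-spaces and $d\ge3$, classical estimators with a light-tailed kernel of any order and a non-random bandwidth fall short by a power of $n$.

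*Some key words:* Bias reduction; Empirical distribution; Kolmogorov distance; Second order minimax estimation; Smoothed bootstrap; Vapnik–Chervonenkis class

*AMS Subject classification:* Primary 62G05, Secondary 62G30, 60G15

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ on $\mathbb R^d$ with density $f$, and let $P_n$ be their empirical distribution. The kernel estimator of $P$ with bandwidth $h$ is

$$KP_n(A)=\frac1n\sum_{i=1}^n\int 1_A(X_i+hz)k(z)\,dz. \tag{1.1}$$

We take $k$ to be the uniform density on $[-1,1]^d$, and write $K$ for convolution of a function or a measure with $h^{-d}k(\cdot/h)$.

On the line, smoothing reduces the mean integrated squared error (MISE) of the empirical distribution function by a fraction of order $n^{-1/3}$ (Azzalini, 1981; Reiss, 1981). Janssen, Swanepoel & Veraverbeke (2007) looked for a larger gain from an estimator that remains a distribution, so that it can be used in the smoothed bootstrap. They combine the square root law of Abramson (1982) with a pilot density estimator and report a relative gain of order $n^{-1/7}$. The best possible gain under quadratic loss was studied by Golubev & Levit (1996); see also Chacón, Monfort & Tenreiro (2014).

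A resampling distribution has to reproduce the probabilities of many events at once. A natural loss is therefore

$$\|\widehat P-P\|=\sup_{A\in\mathcal A}|\widehat P(A)-P(A)|$$

for a class of sets $\mathcal A$. Orthants give the Kolmogorov distance, and half-spaces give the affine invariant distance of Beran & Millar (1986). For such losses $P_n$ is asymptotically minimax (Kiefer & Wolfowitz, 1959; Beran & Millar, 1986), and suitably smoothed versions of $P_n$ have the same limit law (van der Vaart, 1994; Giné & Nickl, 2008; Mason & Swanepoel, 2013). These first order results do not say whether smoothing helps. That is decided by the relative gain

$$\Delta_n(\widehat P,f)=1-\frac{E\|\widehat P-P\|}{E\|P_n-P\|}. \tag{1.2}$$

We have not found the optimal order of (1.2) in the literature for any of these multivariate distances. Here we determine it up to logarithms, and show that it depends on the geometry of $\mathcal A$. Our estimator is

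$$\widehat P_n=(1-\lambda)P_n+\lambda(1-\varepsilon)KP_n+\lambda\varepsilon Q, \tag{1.3}$$

where $Q$ has density proportional to the positive part of

$$r=\widetilde f-(1-\varepsilon)K\widetilde f, \tag{1.4}$$

and $\widetilde f$ is a pilot density estimator. The last term in (1.3) is an additive bias correction, as in twicing (Stuetzle & Mittal, 1979). The small number $\varepsilon$ turns it into a component of a mixture.

Section 2 states the results. Section 3 specifies the pilot and the bandwidths, and Section 4 shows how to sample from $\widehat P_n$. The proofs are in Section 5.

## 2. BOUNDS FOR THE GAIN

Fix $d\ge2$, $s>1$ and $L\ge L_0$. The constant $L_0=L_0(d,s)\ge1$ is large enough for the class below to contain the perturbed normal densities used in Sections 5.4 and 5.5. We write $H^s$ for the $L_2$ Sobolev space on $\mathbb R^d$, and assume the following.

**(C1)** $f$ belongs to the class $\mathcal F$ of positive, continuously differentiable densities with

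$$f(x)\le Le^{-|x|/L},\qquad |\nabla\log f(x)|\le L(1+|x|),\qquad \|f\|_{H^s}\le L .$$

**(C2)** $\mathcal A$ is a pointwise measurable Vapnik–Chervonenkis (VC) class of closed convex sets. It is closed under translations and contains a set $A_0\ne\mathbb R^d$ with non-empty interior.

In the theorems, $C$ does not depend on $n$ or on the estimator, and $n$ is sufficiently large.

**Theorem 1.** Assume (C1) and (C2). Let $\kappa=d$ if $\mathcal A$ is also closed under rotations and dilations, and $\kappa=1$ otherwise. The estimator (1.3), tuned as in Section 3, is a probability distribution and satisfies

$$\inf_{f\in\mathcal F}\Delta_n(\widehat P_n,f)\ge n^{-1/(4s+2\kappa)}(\log n)^{-C}.$$

**Theorem 2.** Assume (C1) and (C2). Let $\kappa=1$ if every member of $\mathcal A$ is a product of intervals, and $\kappa=d$ otherwise. Every estimator $\widehat P$ of $(P(A))_{A\in\mathcal A}$, whether or not it is a measure, satisfies

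$$\inf_{f\in\mathcal F}\Delta_n(\widehat P,f)\le n^{-1/(4s+2\kappa)}(\log n)^{C}.$$

Thus, up to logarithms, the optimal gain $\sup_{\widehat P}\inf_f\Delta_n(\widehat P,f)$ always lies between $n^{-1/(4s+2)}$ and $n^{-1/(4s+2d)}$. The two theorems match for the usual classes.

| Class $\mathcal A$ | Optimal gain, up to logarithms |
|---|---|
| Orthants; boxes parallel to the axes | $n^{-1/(4s+2)}$ |
| Half-spaces; balls; ellipsoids; boxes in any orientation; polyhedra with a bounded number of facets | $n^{-1/(4s+2d)}$ |

The next theorem shows that classical kernel smoothing does not reach the larger gain for half-spaces when $d\ge3$.

**Theorem 3.** Assume (C1) and (C2), and let $\mathcal A$ contain all closed half-spaces. Let $\nu=\nu_n$ be a non-random signed measure of total mass one with $\int e^{|x|}d|\nu|(x)\le M$, for a fixed $M$. Then

$$\inf_{f\in\mathcal F}\Delta_n(\nu*P_n,f)\le n^{-1/(4s+4)}(\log n)^C .$$

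**Remark 1.** The exponents have the following heuristic explanation. The process $\sqrt n(P_n-P)$ has a cusp at its maximum, and smoothing lowers the maximum by about $\sqrt h$. The same order arises when Brownian motion is discretized (Asmussen, Glynn & Pitman, 1995). The bias at frequencies above $1/h$ has root mean square at most $h^{s+1}$ over the translates of a set. This falls to $h^{s+(d+1)/2}$ if rotations and dilations are averaged too. Balancing $\sqrt h$ with $\sqrt n\,h^{s+(\kappa+1)/2}$ gives the rates. The Fourier averaging is borrowed from discrepancy theory, where it also separates axis-parallel from rotated boxes (Beck & Chen, 1987).

The main task is to show that the average bias is what matters, although the loss is a supremum. For this we prove that the random set with the largest error is spread out, and is almost independent of the pilot.

**Remark 2.** For $s=3$ the exponent for distribution functions is $1/14$. This is half the exponent of the relative MISE gain reported on the line by Janssen et al. (2007). We do not determine the powers of the logarithms.

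## 3. CHOICE OF THE PILOT AND THE BANDWIDTHS

Let $\kappa$ be as in Theorem 1. Put $\Lambda=(\log n)^q$, where $q$ is a sufficiently large constant, and set

$$g=\big(n\Lambda^{10+2d^2}\big)^{-1/(2s+\kappa)},\quad h=g\Lambda^{-6},\quad \lambda=\Lambda^{-10},\quad \varepsilon=h^{3/4},\quad m=\lfloor n/\Lambda^2\rfloor. \tag{3.1}$$

Let $\mu$ be the finite measure with density $Le^{-|x|/L}$. Since $\mathcal A$ is a VC class, it has a subset $\mathcal N$ with at most $n^C$ members such that each $A\in\mathcal A$ satisfies $\mu(A\triangle A')\le n^{-2}$ for some $A'\in\mathcal N$. Put $\mathcal V=\{\pm1_A:A\in\mathcal N\}$ and $H=I-K$.

Let $\chi$ be a smooth, even, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil+d$. Write $\chi_g=g^{-d}\chi(\cdot/g)$ and

$$\mathcal D=\{u,\ Hu,\ H(u-u'),\ H(\chi_g*u):\ u,u'\in\mathcal V\}.$$

Let $P_m$ be the empirical distribution of $X_1,\dots,X_m$. Fix a sequence that is dense in $\mathcal F$ for the $L_1$ norm. The pilot $\widetilde f$ is its first member whose distribution $\widetilde P$ satisfies

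$$|(\widetilde P-P_m)v|\le(\log n)^2m^{-1/2}(P_mv^2+1/m)^{1/2}\qquad\text{for all }v\in\mathcal D. \tag{3.2}$$

If there is none, we take the first member of the sequence. This is a minimum distance construction in the manner of Yatracos (1985).

These choices require knowledge of $s$, $L$ and $\mathcal A$. They serve to attain the exponent and are not proposed as a rule for small samples.

## 4. ILLUSTRATION: RESAMPLING FROM THE ESTIMATOR

Once the pilot is available, an observation $Y^*$ from $\widehat P_n$ is generated as follows:

(1) draw $X^*$ from $X_1,\dots,X_n$ and, independently, $Z$ from $k$;

(2) put $Y^*=X^*$ with probability $1-\lambda$, and $Y^*=X^*+hZ$ with probability $\lambda(1-\varepsilon)$;

(3) otherwise draw proposals $Y$ from $\widetilde f$, accept each with probability $r_+(Y)/\widetilde f(Y)$, and let $Y^*$ be the first one accepted.

Since $\int r_+\ge\int r=\varepsilon$, the expected number of proposals per bootstrap observation is at most $\lambda$.

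## 5. PROOFS

### 5.1 Notation and standard facts

Positive constants $c,C$ may depend on $d,s,L,\mathcal A,\chi$ and $M$, but not on $f$, $n$ or $q$. We write $x\lesssim y$ if $x\le(\log n)^Cy$ for $n\ge n_0(q)$, and $x=\widetilde O(y)$ if $|x|\lesssim y$. A factor hidden in this notation is therefore much smaller than $\Lambda$ when $q$ is large. Because $4s+2\kappa>6$, the quantity $n^{-1/6}$ is smaller than $\sqrt h$ by a power of $n$.

Put $R=(\log n)^2$ and $B_R=\{x:|x|\le R\}$. Then $\mu(B_{R/2}^c)$ is smaller than every power of $1/n$. We identify sets with their indicators and write $\|\cdot\|_P$ for the norm of $L_2(P)$. Let $\mathbb G_n=\sqrt n(P_n-P)$, let $G$ be the centred Gaussian process with the same covariance, and put $S=\|G\|$. The standard entropy bounds and the Bernstein, Efron–Stein and Gaussian concentration inequalities used below can be found in Boucheron, Lugosi & Massart (2013).

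A convex set $A$ meets each line in an interval. Integration along lines gives

$$P(A\triangle(A+v))\le C|v|,\qquad\text{and hence}\qquad \|H1_A\|_P^2\le Ch. \tag{5.1}$$

For $A_R=A\cap B_R$, the Fourier transform satisfies

$$|\widehat{1_{A_R}}(\omega)|\lesssim\frac1{|\omega|},\qquad \int_{|\omega|\ge t}|\widehat{1_{A_R}}(\omega)|^2d\omega\lesssim\frac1t . \tag{5.2}$$

The first bound also follows by integration along lines. For the second, apply Plancherel's identity to $\mathrm{vol}(A_R\triangle(A_R+v))\le CR^{d-1}|v|$ and average over $|v|\le1/t$.

By the local maximal inequalities for VC classes,

$$E\sup|\mathbb G_n(A)-\mathbb G_n(A')|+E\sup|G(A)-G(A')|\lesssim n^{-1/2}, \tag{5.3}$$

where the suprema are over pairs in $\mathcal A$ with $P(A\triangle A')\le Cn^{-2}$. A bounded translation changes $\mu$ by a bounded factor. So $\mathcal A$ can be replaced by $\mathcal N$ in $E\|\mathbb G_n\|$, $E\|K\mathbb G_n\|$ and $ES$, with an error $\widetilde O(n^{-1/2})$.

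Condition (C1) bounds $f$ away from zero on every fixed cube, uniformly over $\mathcal F$. Hence $P(A_0)(1-P(A_0))\ge c$, and with the VC bound we get

$$c\le E\|\mathbb G_n\|\le C. \tag{5.4}$$

It is thus enough to study $E\|\mathbb G_n\|-\sqrt nE\|\widehat P-P\|$ in place of (1.2).

### 5.2 Four lemmas

The first lemma is the smooth maximum argument of Chatterjee (2005) and Chernozhukov, Chetverikov & Kato (2013).

**Lemma 1.** For $i=1,2$, let $M_i(\mathbb G_n)$ be a maximum of at most $n^C$ terms $\mathbb G_n(u)+t_u$, with non-random $t_u$ and $|u|\le2$. For every 1-Lipschitz function $\Psi$ on $\mathbb R^2$,

$$|E\Psi(M_1(\mathbb G_n),M_2(\mathbb G_n))-E\Psi(M_1(G),M_2(G))|\lesssim n^{-1/6}.$$

In particular, for $a>0$,

$$\Pr\{M_1(\mathbb G_n)\ge M_2(\mathbb G_n)-a\}\le\Pr\{M_1(G)\ge M_2(G)-2a\}+\widetilde O(n^{-1/6}/a). \tag{5.5}$$

*Proof.* Replace each $\max_j y_j$ by $\beta^{-1}\log\sum_j e^{\beta y_j}$, and convolve $\Psi$ with a smooth density of width $1/\beta$. The error is $\widetilde O(1/\beta)$. The third derivative of the resulting function in a direction $y$ is at most $C\beta^2|y|_\infty^3$ in absolute value. Now replace the $n$ summands, one at a time, by Gaussian vectors with the same first two moments. Taylor's formula bounds the total change by $\widetilde O(\beta^2n^{-1/2})$. Take $\beta=n^{1/6}$. A piecewise linear function of $M_1-M_2$ gives (5.5). ∎

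The second lemma will show that near maximizers have almost the same high frequency part.

**Lemma 2.** Let $W$ be an isonormal Gaussian process on a Hilbert space. Let $T$ be an operator of norm at most 3, and let $\|Tv_j\|\le\sigma$ for $j=1,\dots,N$. For $a,\delta>0$,

$$\Pr\Big\{\exists\, i,j:\ \|T(v_i-v_j)\|>\delta,\ \ W(v_i)+W(v_j)\ge2\max_lW(v_l)-a\Big\}\le\frac{Ca\sigma\sqrt{\log N}}{\delta^2}.$$

*Proof.* Let $W'$ be an independent copy of $W$, and put $\phi(t)=E\max_j\{W(v_j)+tW'(Tv_j)\}$. Increasing a covariance matrix increases the expected maximum, and $I+t^2T^*T\preceq(I+t^2T^*T/2)^2$. Therefore

$$\phi(t)\le E\max_jW(v_j+t^2T^*Tv_j/2)\le\phi(0)+\tfrac32t^2\sigma\sqrt{2\log N}.$$

Given $W$, the conditional expectation of the maximum defining $\phi(t)$ is at least $\max_lW(v_l)$. On the event in the lemma it is at least

$$\tfrac12\{W(v_i)+W(v_j)\}+\tfrac t2E|W'(Tv_i-Tv_j)|\ge\max_lW(v_l)-\frac a2+\frac{t\delta}{\sqrt{2\pi}}.$$

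For $t=4a/\delta$ this exceeds $\max_lW(v_l)+a$. The probability of the event is thus at most $\{\phi(t)-\phi(0)\}/a$. ∎

Two Gaussian vectors in high dimension can be almost singular even when their covariances are close. The third lemma shows that their maximizers nevertheless have similar laws.

**Lemma 3.** Let two centred Gaussian vectors in $\mathbb R^N$ have non-singular covariances with $e^{-\eta}\Sigma_0\preceq\Sigma_1\preceq e^\eta\Sigma_0$. The laws of the indices of their largest coordinates differ by at most $\eta\log N$ in total variation.

*Proof.* After a linear change of variables, $\Sigma_0=I$ and $\Sigma_1=e^B$, with $B$ symmetric of norm at most $\eta$. The event that coordinate $j$ is largest is a convex cone $\mathcal C_j$. For a standard normal vector $\xi$, put $p_j(t)=\Pr\{\xi\in e^{-tB/2}\mathcal C_j\}$. Let $z$ and $V$ be the conditional mean and covariance of $\xi$ given this event. Differentiation of the $N(0,e^{tB})$ density gives

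$$p_j'(t)/p_j(t)=\tfrac12\{z^TBz-\mathrm{tr}\,B(I-V)\}.$$

We use three facts. Conditioning a standard normal vector on a convex set gives $V\preceq I$ (Brascamp & Lieb, 1976). Conditioning on a cone leaves the law of $|\xi|$ unchanged, so $\mathrm{tr}(I-V)=|z|^2$. Jensen's inequality for $e^{z\cdot\xi}$ gives $e^{|z|^2}\le e^{|z|^2/2}/p_j$.

It follows that $|p_j'|\le\eta p_j|z|^2\le2\eta p_j\log(1/p_j)$. Hence $\sum_j|p_j'|\le2\eta\log N$. Integrate over $0\le t\le1$. ∎

**Lemma 4.** Let $\Pi$ be a probability measure on a Euclidean space with density $e^{-U}$, where $U$ is twice continuously differentiable and $\nabla^2U\preceq\Sigma^{-1}$. If $\xi\sim N(0,\Sigma)$, then for finitely many vectors $a_i$ and numbers $y_i$, and every $t>0$,

$$\Pi\{\theta:\max_i|a_i\cdot\theta-y_i|\le t\}\le\Pr\{\max_i|a_i\cdot\xi|\le t\}.$$

*Proof.* We use the following case of Theorem 1.1 of Hargé (2004): if $\mathcal C$ is a convex set of positive measure with $E[\xi;\xi\in\mathcal C]=0$, then $E[\phi(\xi)\mid\xi\in\mathcal C]\le E\phi(\xi)$ for every integrable convex function $\phi$.

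Let $\mathcal C_0$ be the intersection of the set on the left with a large closed ball. We may assume that it has interior points. Choose $x$ to maximize $\Pr\{\xi\in\mathcal C_0-x\}$. The gradient in $x$ vanishes there, so $E[\xi;\xi\in\mathcal C_0-x]=0$.

Let $\phi(z)$ be $e^{-U(x+z)}$ divided by the density of $\xi$ at $z$. This function is log-convex, hence convex, and $E\phi(\xi)=1$. Thus $\Pi(\mathcal C_0)\le\Pr\{\xi\in\mathcal C_0-x\}$. By Anderson (1955), shifting a centred Gaussian vector cannot increase the probability of a symmetric convex set. Apply this to $(a_i\cdot\xi)_i$ and let the ball grow. ∎

### 5.3 Proof of Theorem 1

*Step 1: small random motions.* Let $\gamma x=\rho Ox+z$, where $z$ is uniform on $[-\Lambda^{-2},\Lambda^{-2}]^d$. If $\kappa=1$, take $\rho=1$ and $O=I$. If $\kappa=d$, take $\rho$ uniform on $[1,1+\Lambda^{-2}]$, and let $O$ be a uniform rotation conditioned to lie within $\Lambda^{-2}$ of $I$. These variables are independent of each other and of everything else. In both cases $\gamma\mathcal A=\mathcal A$. For $u=\pm1_A$ we write $\gamma u=\pm1_{\gamma A}$.

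*Step 2: the pilot.* Apply Bernstein's inequality to $v$ and $v^2$ for each $v\in\mathcal D$. It gives an event $\Omega$, determined by $X_1,\dots,X_m$ and of probability at least $1-n^{-2}$, on which $P$ satisfies (3.2) with half the threshold and $P_mv^2\le2Pv^2+C(\log n)/m$ for all $v\in\mathcal D$. On $\Omega$ a pilot satisfying (3.2) therefore exists, and

$$\sqrt n\,|(\widetilde P-P)v|\lesssim\Lambda(\|v\|_P+m^{-1/2}),\qquad v\in\mathcal D. \tag{5.6}$$

Both $P$ and $\widetilde P$ are bounded by $\mu$, and the kernels have compact support. So (5.6) remains true when $\mathcal N$ is replaced by $\mathcal A$ in the definition of $\mathcal D$.

Define the residual bias $b(u)=\sqrt n(\widetilde P-P)(Hu)$. We claim that on $\Omega$, for all signed indicators $u,u'$ of sets in $\mathcal A$,

$$|b(u)|\lesssim\Lambda\sqrt h, \tag{5.7}$$

$$|b(u)-b(u')|\le\sqrt h/\Lambda\quad\text{whenever}\quad\|H(u-u')\|_P\le\sqrt h\,\Lambda^{-3}, \tag{5.8}$$

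$$E_\gamma\, b(\gamma u)^2\lesssim h\Lambda^{-4}. \tag{5.9}$$

The first two follow from (5.1) and (5.6), for $q$ large. For the third, write

$$b(1_{\gamma A})=\sqrt n(\widetilde P-P)H(\chi_g*1_{\gamma A})+\sqrt n\int_{\gamma A}w,\qquad w=H\{(\widetilde f-f)-\chi_g*(\widetilde f-f)\}.$$

The function $|H(\chi_g*1_{\gamma A})|$ is bounded by $Ch/g$, and its $P$-integral is at most $Ch$ by (5.1). By (5.6), the square of the first term is $\lesssim\Lambda^2h^2/g=h\Lambda^{-4}$.

Since $|w(x)|\le Ce^{-|x|/L}$, replacing $A$ by $A_R$ changes the second term by at most $1/n$. The moment conditions on $\chi$ give $|1-\widehat\chi(\omega)|^2\le C|\omega|^{2s+\kappa+1}$. With the Sobolev bounds on $f$ and $\widetilde f$, this yields

$$\int|\widehat w(\omega)|^2|\omega|^{-\kappa-1}d\omega\le Cg^{2s+\kappa+1}.$$

Plancherel's identity in the variable $z$ shows that

$$E_\gamma\Big(\int_{\gamma A_R}w\Big)^2\le C\Lambda^{2d}\int|\widehat w(\omega)|^2\,E\big|\widehat{1_{A_R}}(\rho O^T\omega)\big|^2d\omega .$$

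If $\kappa=1$, the inner expectation is $\lesssim|\omega|^{-2}$ by (5.2). If $\kappa=d$, the point $\rho O^T\omega$ has length at least $|\omega|$ and a density bounded by $C\Lambda^{2+d(d-1)}|\omega|^{-d}$. The inner expectation is then $\lesssim\Lambda^{2+d(d-1)}|\omega|^{-d-1}$, again by (5.2). In both cases the mean square of the second term is

$$\lesssim n\Lambda^{2d^2}g^{2s+\kappa+1}=g\Lambda^{-10}=h\Lambda^{-4}.$$

This proves (5.9).

*Step 3: decomposition of the risk.* On $B_R$ we have $K\widetilde f\le e^{ChR}\widetilde f$, so $r\ge0$ there. Hence $\varepsilon Q$ differs from the signed measure with density $r$ by $O(n^{-2})$ in total variation. Apart from this error, $\sqrt n(\widehat P_n-P)$ equals

$$(\tfrac12-\lambda)\mathbb G_n+\lambda K\mathbb G_n+\tfrac12(\mathbb G_n+2\lambda b)-\lambda\varepsilon\sqrt n\,K(P_n-\widetilde P).$$

Since $\mathcal A$ is closed under translations, $K$ does not increase $\|\cdot\|$. By (5.4) and (5.6), the last term has expected norm $\lesssim\lambda\varepsilon\Lambda$. Consequently

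$$\begin{aligned}E\|\mathbb G_n\|-\sqrt nE\|\widehat P_n-P\|\ \ge\ &\lambda\big(E\|\mathbb G_n\|-E\|K\mathbb G_n\|\big)\\&-\tfrac12\big(E\|\mathbb G_n+2\lambda b\|-E\|\mathbb G_n\|\big)-\lambda\sqrt h/\Lambda .\end{aligned} \tag{5.10}$$

*Step 4: smoothing lowers the maximum.* We show that

$$E\|\mathbb G_n\|-E\|K\mathbb G_n\|\ge c\sqrt h/\log n. \tag{5.11}$$

By (5.3) and Lemma 1, it suffices to prove this bound for the expectation of $S-\max_{A\in\mathcal N}|G(K1_A)|$. This variable is non-negative, because $G(K1_A)=E_ZG(A+hZ)$, where $Z$ has density $k$.

Write $\sigma^2(A)=P(A)(1-P(A))$. As $\sigma^2(A_0)\ge c$, there is $c_1>0$ with $\Pr\{S\ge2c_1\}\ge0.9$. By Dudley's entropy bound there is $c_2>0$ such that, with probability at least $0.9$, $|G(A)|\le c_1$ for all $A\in\mathcal A$ with $\sigma^2(A)\le2c_2$. On these two events, (5.1) gives $|G(K1_A)|\le S-c_1$ whenever $\sigma^2(A)\le c_2$.

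Now let $A\in\mathcal N$ have $\sigma^2(A)>c_2$. Both $A$ and its complement occupy volume at least $c$ in a fixed cube. Apply the Efron–Stein inequality to $1_A$ under the uniform law on this cube. It gives a coordinate vector $e$ and a family of lines parallel to $e$, of measure at least $c$, on each of which both $A$ and its complement have length at least $c$ inside the cube. On such a line, $A$ is an interval with an endpoint in the cube. With $t=h/(\log n)^2$, it follows that

$$P\big((A+v)\triangle(A+v+te)\big)\ge ct\qquad\text{for all }v\in[-h,h]^d.$$

Put

$$Y_A=E_Z\big[\,|G(A+hZ+te)-G(A+hZ)|\,;\ Z\cdot e\le0\big].$$

Then $EY_A\ge c\sqrt t$. Moreover, $Y_A$ is a supremum of variables $G(\phi)$, where

$$\phi=E_Z[\alpha(Z)(1_{A+hZ+te}-1_{A+hZ})],\qquad|\alpha|\le1.$$

Convexity of $A$ gives $|\phi|\le t/h$, and (5.1) gives $P|\phi|\le Ct$. So $\mathrm{Var}\,G(\phi)\le Ct^2/h$. By Gaussian concentration, $Y_A\ge EY_A/2$ except with probability $\exp(-ch/t)=\exp\{-c(\log n)^2\}$. With probability tending to one, this holds for all the sets $A\in\mathcal N$ under consideration.

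The process $S\mp G$ is non-negative on $\mathcal A$, and $hZ+te\in[-h,h]^d$ when $Z\cdot e\le0$. Therefore $Y_A\le2\{S\mp G(K1_A)\}$ for both signs. We conclude that $S-\max_{\mathcal N}|G(K1_A)|\ge c\sqrt t$ with probability at least $0.7$. This proves (5.11).

*Step 5: the maximizer avoids sets with a large bias.* Put $a=\sqrt h\,\Lambda^{-8}$. Call $u$ and $u'$ *far apart* if $\|H(u-u')\|_P>\sqrt h\,\Lambda^{-3}$.

The operator $T=1_{B_R}H$ annihilates constants. Its norm on $L_2(P)$ is at most $1+\sqrt2$, since $K(1_{B_R}f)\le2f$. For signed indicators, $\|Hu-Tu\|_P\le1/n$. Apply Lemma 2 to the vectors $u-Pu$, using (5.1). For every non-random family $\mathcal W$ of at most $2|\mathcal V|$ signed indicators of sets in $\mathcal A$, we obtain

$$\Pr\Big\{\exists\,u,u'\in\mathcal W\text{ far apart}:\ G(u)+G(u')\ge2\max_{\mathcal W}G-4a\Big\}\lesssim\Lambda^{-2}. \tag{5.12}$$

Let $\widehat u$ maximize $\mathbb G_n$ over $\mathcal V$, with ties broken in a fixed order. Let $b_0$ be a non-random function satisfying (5.8) and (5.9), and put $\mathcal B=\{u\in\mathcal V:|b_0(u)|>2\sqrt h/\Lambda\}$. We claim that

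$$\Pr\{\widehat u\in\mathcal B\}\lesssim\Lambda^{-2}. \tag{5.13}$$

By (5.5), it suffices to bound the probability of the event $\mathcal E$ that some $u\in\mathcal B$ has $G(u)\ge\max_{\mathcal V}G-2a$.

Fix $\gamma$. Let $u_\gamma$ maximize $G(\gamma u)+\xi_u/n$ over $u\in\mathcal V$, where the $\xi_u$ are further independent standard normal variables. Write $u_0$ for this maximizer when $\gamma$ is the identity.

The vector $(G(\gamma u))_{u\in\mathcal V}$ has the covariance of the functions $u$ under the density $f_\gamma(x)=\rho^df(\gamma x)$. By (C1), $|\log(f_\gamma/f)|\le\eta$ on $B_R$, where $\eta=CR^2\Lambda^{-2}$. If $v=\sum t_uu$ and $\sum t_u^2=1$, then $v^2\le|\mathcal V|\le n^C$. Hence

$$\mathrm{Var}_{f_\gamma}v\le\int(v-Pv)^2f_\gamma\le e^\eta\,\mathrm{Var}_fv+n^{-3},$$

and the same holds with $f$ and $f_\gamma$ interchanged. The added noise, of variance $n^{-2}$, absorbs the term $n^{-3}$. By Lemma 3, the laws of $u_\gamma$ and $u_0$ differ by $\widetilde O(\Lambda^{-2})$ in total variation.

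The same density comparison gives $P(\gamma A\triangle\gamma A')\le2P(A\triangle A')+n^{-2}$. So (5.3) applies to the net $\gamma\mathcal N$ as well as to $\mathcal N$. By Markov's inequality, both $G(\gamma u_\gamma)$ and $\max_{\mathcal V}G$ exceed $S-a$, except with probability $o(\Lambda^{-2})$.

On $\mathcal E$ we then have $G(u)+G(\gamma u_\gamma)\ge2S-4a$ for some $u\in\mathcal B$. Apply (5.12) to $\mathcal W=\mathcal V\cup\gamma\mathcal V$. Outside its exceptional event, $u$ and $\gamma u_\gamma$ are not far apart, and (5.8) gives $|b_0(\gamma u_\gamma)|>\sqrt h/\Lambda$. Replacing the law of $u_\gamma$ by that of $u_0$, we find

$$\Pr(\mathcal E)\le\Pr\{|b_0(\gamma u_0)|>\sqrt h/\Lambda\}+\widetilde O(\Lambda^{-2}).$$

The law of $u_0$ does not involve $\gamma$. Averaging over $\gamma$ and using (5.9) with Chebyshev's inequality proves (5.13).

*Step 6: dependence on the pilot.* We pass from $b_0$ to the random function $b$ by a mutual information argument, of the kind used for generalization bounds by Bu, Zou & Veeravalli (2020).

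The sample contains $\lfloor n/m\rfloor$ disjoint blocks of size $m$. The blocks are independent, so their mutual informations with $\widehat u$ add up to at most the entropy of $\widehat u$. These informations are equal, because $\widehat u$ is a symmetric function of the sample. Thus

$$I(\widehat u;X_1,\dots,X_m)\le\frac{\log|\mathcal V|}{\lfloor n/m\rfloor}\lesssim\Lambda^{-2}.$$

Let $p$ be the probability of $\Omega\cap\{|b(\widehat u)|>2\sqrt h/\Lambda\}$. Let $p_0$ be its probability under the product of the laws of $\widehat u$ and $(X_1,\dots,X_m)$. By Step 2 and (5.13), $p_0\lesssim\Lambda^{-2}$. The squared Hellinger distance is at most the Kullback–Leibler divergence, so $(\sqrt p-\sqrt{p_0})^2\le I(\widehat u;X_1,\dots,X_m)$. Hence $p\lesssim\Lambda^{-2}$.

*Step 7: conclusion.* Let $u^*$ maximize $\mathbb G_n+2\lambda b$ over $\mathcal V$. Then

$$\max_{\mathcal V}(\mathbb G_n+2\lambda b)-\max_{\mathcal V}\mathbb G_n\le2\lambda b(u^*).$$

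On $\Omega$, (5.7) gives $\mathbb G_n(u^*)\ge\mathbb G_n(\widehat u)-4\lambda\|b\|\ge\mathbb G_n(\widehat u)-a$. Apply (5.5) to the family of sums $u+u'$ of far apart pairs in $\mathcal V$ and to the family $\{2u:u\in\mathcal V\}$. Together with (5.12), this shows that the probability that $\Omega$ holds and $u^*,\widehat u$ are far apart is $\lesssim\Lambda^{-2}$.

By (5.8) and Step 6, $|b(u^*)|\le3\sqrt h/\Lambda$ on $\Omega$, except on an event of probability $\lesssim\Lambda^{-2}$. On that event we use (5.7). Outside $\Omega$ we use $\|b\|\le2\sqrt n$. Passing from $\mathcal N$ back to $\mathcal A$ costs $\widetilde O(n^{-1/2})$. Therefore

$$E\|\mathbb G_n+2\lambda b\|-E\|\mathbb G_n\|\lesssim\lambda\sqrt h/\Lambda .$$

Insert this and (5.11) in (5.10). For $q$ large, the right side of (5.10) is at least $c\lambda\sqrt h/\log n$. Theorem 1 follows from (3.1) and (5.4). ∎

### 5.4 Proof of Theorem 2

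As in Pinsker (1980), we use a Gaussian prior on Fourier coefficients. Let $\kappa$ be as in Theorem 2. Define $J$ by $J^{2s+\kappa}=n/\Lambda$, and put $\eta=J^{-s}$.

*Step 1: the prior.* Let $\psi_j$, $j\in\mathbb Z^d\setminus\{0\}$, be the real trigonometric system that is orthonormal for the uniform distribution on $[-R,R]^d$, extended periodically. Put $w_j=|j|$ if $\kappa=d$, and $w_j=\prod_i\max(1,|j_i|)$ if $\kappa=1$.

Let $\varphi$ be the standard normal density. Let $\psi$ be the vector of the centred functions $\psi_j-\int\psi_j\varphi$ with $w_j\le J$, and let $D$ be the diagonal matrix with entries $w_j/J$. Then

$$\sup_x\psi(x)^TD^{-1}\psi(x)\le8J\sum_{w_j\le J}\frac1{w_j}\lesssim J^\kappa=\frac{n\eta^2}{\Lambda} . \tag{5.14}$$

Define

$$\zeta_\theta=n^{-1/2}\theta\cdot\psi,\qquad f_\theta=\varphi(1+\zeta_\theta),\qquad\Theta=\{\theta:\|\zeta_\theta\|_\infty\le\eta\}.$$

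For $\theta\in\Theta$, Bernstein's inequality for trigonometric polynomials bounds the derivatives of $\zeta_\theta$ of order $l$ by $(CJ)^l\eta$. By interpolation between integer orders, $\|\varphi\zeta_\theta\|_{H^s}$ is bounded by a constant depending only on $d$ and $s$. Also $\|\nabla\zeta_\theta\|_\infty\to0$, since $s>1$. Thus $f_\theta\in\mathcal F$ for a suitable $L_0$.

Let $\Pi=N(0,D^{-1})$. The supremum of $|\zeta_\theta|$ is at most twice its maximum on a grid of $(CJ)^d$ points. So (5.14) gives, for $q$ large,

$$\Pi\{(t\Theta)^c\}\le n^C\exp\{-t^2(\log n)^2\},\qquad t>0. \tag{5.15}$$

Our prior is $\Pi$ conditioned on $\Theta$.

*Step 2: a Gaussian comparison.* Put $\Gamma=\int\psi\psi^T\varphi$, $\Sigma=(\Gamma+D)^{-1}$ and $a_v=\int v\psi\varphi$. If $P_\theta$ has density $f_\theta$, then $\sqrt n(P_\theta-P_0)(A)=a_A\cdot\theta$. Completing the square gives

$$\mathrm{Var}_\varphi v-a_v^T\Sigma a_v=\min_t\{\mathrm{Var}_\varphi(v-t\cdot\psi)+t^TDt\}\ge0. \tag{5.16}$$

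Let $G_0$ be the process $G$ for $f=\varphi$. By (5.16), on $\mathcal N$ it has the law of $V+V'$, where $V(A)=a_A\cdot\xi$ with $\xi\sim N(0,\Sigma)$, and $V'$ is an independent centred Gaussian vector whose variances are given by (5.16).

Let $c_j$ be the Fourier coefficients of the indicator of $A\cap[-R,R]^d$, and take $t_j=c_j$ in (5.16). The periodization of $\varphi$ is bounded, and the normal mass outside the cube is at most $1/n$. Hence

$$\mathrm{Var}\,V'(A)\lesssim\frac1n+\sum_{j\ne0}\min(1,w_j/J)\,c_j^2 .$$

For convex $A$, the argument for (5.2) gives $\sum_{|j|\ge t}c_j^2\le C/t$. If $\kappa=1$, then $A$ is a product of intervals, so $|c_j|\le C/w_j$; moreover, at most $Ct(\log2t)^{d-1}$ indices have $w_j\le t$. In both cases, summation over dyadic ranges of $w_j$ yields $\mathrm{Var}\,V'(A)\lesssim1/J$. Thus $E\max_{\mathcal N}|V'|\lesssim J^{-1/2}$.

For $\theta\in\Theta$ we have $\mathrm{Var}_{f_\theta}\le(1+\eta)\mathrm{Var}_\varphi$. With (5.3) and Lemma 1, this gives

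$$E_\theta\|\mathbb G_n\|\le(1+\eta)E\max_{\mathcal N}|G_0|+\widetilde O(n^{-1/6})\le E\max_{\mathcal N}|V|+\widetilde O(J^{-1/2}). \tag{5.17}$$

*Step 3: the posterior.* Let $\ell$ be the twice continuously differentiable function that equals $\log(1+t)$ for $|t|\le\eta$ and is quadratic on either side of this interval. Then $-(1-\eta)^{-2}\le\ell''\le-(1+\eta)^{-2}$ and $\ell\le1$. Define a probability measure on the whole parameter space by

$$\Pi_X(d\theta)\propto\exp\Big\{\sum_{i=1}^n\ell(\zeta_\theta(X_i))\Big\}\Pi(d\theta).$$

The posterior is $\Pi_X(\cdot\mid\Theta)$. We first show that this conditioning is negligible.

By (5.15) and Markov's inequality, $\Pi_X(\Theta/2\mid\Theta)\ge1-n^{-5}$, except with probability $O(n^{-5})$ under the joint law of $\theta$ and the sample. Since $\Pi_X$ has a log-concave density and $\Theta$ is convex, $t\mapsto\Pi_X(t\Theta)$ is log-concave (Prékopa, 1971). Hence

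$$\Pi_X(n^2\Theta)\le\Pi_X(\Theta)(1-n^{-5})^{-2n^2}.$$

Also $\Pi_X\{(n^2\Theta)^c\}\le2e^{2n}\Pi\{(n^2\Theta)^c\}\le n^{-3}$. It follows that $\Pi_X(\Theta)\ge1-Cn^{-3}$.

Next we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $p\times p$ matrices have norms at most $M_0$, and the expectation of their sum has norm $\mu_0$. For $0<\eta\le1$, the norm of the sum then exceeds $(1+\eta)\mu_0$ with probability at most $p\exp\{-\eta^2\mu_0/(3M_0)\}$.

Apply this under $f_\theta$, $\theta\in\Theta$, to the matrices $\Sigma^{1/2}\{\psi(X_i)\psi(X_i)^T+D\}\Sigma^{1/2}$. Here $|\mu_0/n-1|\le\eta$, and $M_0\lesssim n\eta^2/\Lambda$ by (5.14). For $q$ large we obtain, except with probability $n^{-5}$,

$$D+P_n\psi\psi^T\preceq(1+\eta)^2\Sigma^{-1}.$$

The negative log density of $\Pi_X$ then has Hessian at most $\beta^{-2}\Sigma^{-1}$, where $\beta=(1-\eta)/(1+\eta)$.

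Apply Lemma 4 with $y_A=\sqrt n(\widehat P-P_0)(A)$, $A\in\mathcal N$. Outside the two exceptional events, the posterior probability that $\sqrt n\max_{\mathcal N}|\widehat P-P_\theta|\le t$ is at most

$$\Pr\{\beta\max_{\mathcal N}|V|\le t\}+Cn^{-3}.$$

Integrate the complementary probabilities over $0\le t\le n$. The prior average of $\sqrt nE_\theta\|\widehat P-P_\theta\|$ is then seen to be at least $E\max_{\mathcal N}|V|-\widetilde O(\eta)$.

Comparison with (5.17) gives a $\theta\in\Theta$ with $E_\theta\|\mathbb G_n\|-\sqrt nE_\theta\|\widehat P-P_\theta\|\lesssim J^{-1/2}$. By (5.4), this proves Theorem 2. ∎

### 5.5 Proof of Theorem 3

We may assume that $\Delta_n(\nu*P_n,f)\ge0$ for all $f\in\mathcal F$. Jensen's inequality and (5.4) then give $\|\nu*P-P\|\le Cn^{-1/2}$ throughout $\mathcal F$.

For $\omega\ne0$, put $F_\omega(t)=(\nu*P-P)\{x:x\cdot\omega\le t|\omega|\}$. We have $|F_\omega(t)|\le C\min(n^{-1/2},e^{-c|t|})$. Integration by parts gives

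$$|\widehat\nu(\omega)-1|\,|\widehat f(\omega)|\le|\omega|\int|F_\omega(t)|dt\lesssim|\omega|n^{-1/2}.$$

The density proportional to $\varphi(x)\{1+\frac12(1+|\omega|)^{-s}\cos(\omega\cdot x)\}$ belongs to $\mathcal F$ for a suitable $L_0$, by the argument in Step 1 of Section 5.4. Its Fourier transform at $\omega$ is at least $c(1+|\omega|)^{-s}$. With $\tau=n^{1/(2s+2)}$, it follows that

$$|\widehat\nu(\omega)-1|\lesssim\min\{1,(1+|\omega|)/\tau\}^{s+1}.$$

Now fix $f\in\mathcal F$ and put $v_A(x)=\nu(A-x)$. Replacing $A$ by $A_R$ changes $\|v_A-1_A\|_P$ by at most $1/n$. Plancherel's identity and (5.2) then give $\|v_A-1_A\|_P^2\lesssim1/\tau$. By Bernstein's inequality,

$$E\max_{\mathcal N}|\mathbb G_n(v_A-1_A)|\lesssim\tau^{-1/2}.$$

Let $b_\nu=\sqrt n(\nu*P-P)$, which is non-random. Lemma 1 gives

$$\sqrt nE\|\nu*P_n-P\|\ge E\max_{\mathcal N}|G+b_\nu|-\widetilde O(\tau^{-1/2}).$$

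By convexity and the symmetry of $G$, the expectation on the right is at least $E\max_{\mathcal N}|G|$, which equals $E\|\mathbb G_n\|+\widetilde O(n^{-1/6})$. Since $\tau^{-1/2}=n^{-1/(4s+4)}$, Theorem 3 follows from (5.4). ∎
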